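# How many linear regions can a Graph Neural Network have? An answer from a word game

Claude

*Autonomous unpublished manuscript*

## Abstract

Pham and Garg bounded the number of linear regions of a ReLU message passing network with sum, max or min aggregation. Their proof converts the model into a feedforward network and then applies region bounds from tropical geometry. We give a short proof that uses no outside result.

Two players write down an activation pattern of the network, one gate at a time. A three-line counting identity, known from combinatorics on words, shows that there are exactly as many realizable patterns as there are variants of this game that the first player wins. One linear dependence shows that she loses whenever her opponent controls too many ReLUs in a layer. Counting the remaining variants gives the bound. No hyperplane arrangement is counted and no composition inequality is needed. The proof allows real weights and arbitrary widths, and one more move by the opponent yields the refined feedforward bound of Serra, Tjandraatmadja and Ramalingam.

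## 1 Introduction

A ReLU network is piecewise affine, and the number of its pieces is a standard measure of what its architecture can express [2]. For message passing neural networks (MPNNs), the general upper bound is due to Pham and Garg [1, Theorem 4]. It is the central quantitative result of their paper, and the one we reprove. The bound is a product, with a binomial sum for every ReLU layer and a further factor for every aggregation step.

The proof in [1] builds three auxiliary feedforward networks (FNNs) for each round of message passing, one of which simulates the maximum by a tree of comparisons. It then applies three results of [3]: a bound for one layer, a composition inequality, and a bound for deep FNNs. The other routes we know share this outline. They bound the number of cells that one layer can create, and carry the count through the network by recursion.

We read the product directly as the size of a set. It counts the ways to mark a few ReLUs in each layer and to pick one number at each max gate. We show that the activation patterns of the whole network are equinumerous with some of these markings. The only facts needed for the count are Lemmas 1 and 2, and each has a proof of a few lines.

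| Step | Where |
|---|---|
| **Two elementary tools** | |
| A set of words is as large as its winning set | Lemma 1 |
| More than $r$ affine functions on $\mathbb R^r$ miss a sign pattern | Lemma 2 |
| **The upper bound** | |
| Each activation pattern gives one convex piece | Proposition 1 |
| The bound for all real weights and all widths | Theorem 1 |
| The exact value of the aggregation factor | Proposition 2 |
| The theorem as stated in [1] | Corollary 1 |
| **A by-product** | |
| The refined bound for FNNs | Corollary 2 |

Figure 1: **Plan of the argument.** All proofs are in the Technical Appendix.

### 1.1 Related work

**Linear regions of FNNs.** The most elementary earlier method is that of Raghu et al. [4], Montúfar [5] and Serra et al. [6]. It is an induction over layers, in which each existing region is cut by hyperplanes and the new cells are counted by the classical bound for arrangements [7]. A rank argument accounts for narrow layers. This method can be adapted to MPNNs, so it is the natural benchmark for simplicity. We keep its starting point, the activation pattern, and dispense with both the arrangement bound and the recursion on region counts.

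**Max gates and general activations.** Montúfar, Ren and Zhang [8] obtain sharp bounds for maxout layers from the upper bound theorem for Minkowski sums. Goujon, Etemadi and Unser [9] treat arbitrary piecewise linear activations, using a Helly-type theorem [10]. The numerical bound in our Theorem 1 can also be extracted from [9, Theorem 2], so our contribution is the proof rather than the bound.

**Linear regions of graph networks.** Before [1], Bodnar et al. [11] counted the regions of a single layer, and Chen, Wang and Xiong [12] bounded those of deep graph convolutional networks. Both works use hyperplane arrangements.

**Word games and shattering.** The game and Lemma 1 are due to Salo and Törmä [13, Proposition 5.7]; we follow the formulation in [14]. The binary case is the order-shattering theorem of Anstee, Rónyai and Sali [15], and the lex game of [16] is closely related. Lemma 2 is the usual linear-dependence argument for VC dimension [17]. For one ReLU layer, combining the two is essentially the familiar count of sign patterns by the Sauer–Shelah lemma [18, 19]. The step we have not seen elsewhere is to play a single game across a deep network, in its order of evaluation.

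## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$. Let $B(n,r)=\sum_{i=0}^{r}\binom ni$ be the number of subsets of $[n]$ with at most $r$ elements.

### 2.1 Message Passing Neural Networks (MPNNs)

We work in the setting of [1, Theorem 4]. Fix a finite directed graph with vertex set $V$ and at least one edge; loops are allowed. Let $\mathrm{Ne}(v)$ be the set of neighbors of $v$, and put
$$\deg v=|\mathrm{Ne}(v)|,\qquad D=\sum_v\deg v,\qquad S=\max_v\deg v.$$
The input consists of vectors $h_v^{(0)}\in\mathbb R^{d_0}$. Round $t\in[T]$ computes $h_v^{(t)}\in\mathbb R^{d_t}$ by
$$m_v^{(t)}=\phi_1^{(t)}\Big(\square^{(t)}_{u\in \mathrm{Ne}(v)}\,\phi_2^{(t)}\big(h_v^{(t-1)},h_u^{(t-1)}\big)\Big),\qquad 
h_v^{(t)}=\sigma^{(t)}\big(W^{(t)}_{\rm self}h_v^{(t-1)}+W^{(t)}_{\rm neigh}m_v^{(t)}\big).$$

The aggregation $\square^{(t)}$ is the sum, the coordinate-wise maximum or the coordinate-wise minimum. An empty aggregate is $0$. The map $\phi_i^{(t)}$ is an FNN with $L_i^{(t)}$ layers of widths $n_i^{t,l}$, the last of which is affine (see Remark 2). The output dimension of $\phi_2^{(t)}$ is $\tilde d_t$.

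Every activation, including $\sigma^{(t)}$, acts on each coordinate as $z\mapsto\max\{\tau,z\}$ for some threshold $\tau\in\mathbb R\cup\{-\infty\}$. We call it a ReLU when $\tau$ is finite; otherwise it is the identity.

Let $H^{(t)}\in\mathbb R^{|V|d_t}$ collect the vectors $h_v^{(t)}$. The network is the map $\chi:H^{(0)}\mapsto H^{(T)}$.

The **linear degree** $\mathcal N(f)$ of a map $f$ is the least size of a partition of its domain into connected sets on each of which $f$ is affine. The **convex degree** $\mathcal N_c(f)$ is defined in the same way with convex sets, so $\mathcal N(f)\le\mathcal N_c(f)$.

### 2.2 Word games and sign patterns

Let $A\subseteq[k_1]\times\dots\times[k_N]$ be a set of words. Each sequence $c$ in the same product defines a game with $N$ moves. At move $g$, Alice offers $c_g$ distinct letters from $[k_g]$, and Bob appends one of them to the word. Alice wins if the finished word lies in $A$. The **winning set** $W(A)$ consists of those $c$ for which she has a winning strategy.

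**Lemma 1** ([13]). $|W(A)|=|A|$.

The next lemma will supply Bob's strategy.

**Lemma 2.** *Let $f_1,\dots,f_q$ be affine functions on $\mathbb R^r$ with $q>r$. Then some $P\subseteq[q]$ differs from $\{i:f_i(y)>0\}$ for every $y\in\mathbb R^r$.*

## 3 Activation patterns of MPNNs

Every nonlinear operation in $\chi$ selects one of its arguments. We call these operations **gates**. There are two kinds.

- A **ReLU gate** has the two arguments $(\tau,z)$, in that order.
- An **aggregation gate** has $\deg v$ arguments, in a fixed order. A round with max or min aggregation has $\tilde d_t$ such gates at each vertex $v$ of positive degree.

A **block** consists of the ReLU gates in all copies of one layer across the graph. No gate of a block feeds another gate of the same block. We list the gates round by round, and within round $t$ in the following order:

1. for each hidden layer $l$ of $\phi_2^{(t)}$, a block of at most $Dn_2^{t,l}$ gates;
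2. the aggregation gates, if there are any;
3. for each hidden layer $l$ of $\phi_1^{(t)}$, a block of at most $|V|n_1^{t,l}$ gates;
4. the update block, of at most $|V|d_t$ gates.

Let gate $g$ have $k_g$ arguments. The **pattern** of an input $x$ is the word $a(x)\in\prod_g[k_g]$ that records, at each gate, the first argument attaining the maximum (the minimum, at a min gate). A ReLU gate therefore has letter $2$, or is *on*, exactly when $z>\tau$. Let $A_\chi$ be the set of patterns of all inputs.

Given a word $a$, we **freeze** gate $g$ by making it return its $a_g$-th argument regardless of the values. A frozen gate is an affine operation. This gives the following standard fact (compare [4] and [8, Proposition 3.1]).

**Proposition 1.** *[Patterns give convex pieces] For each $a\in A_\chi$, the set $\{x:a(x)=a\}$ is convex. On this set, $\chi$ and the network frozen at $a$ have the same intermediate values and the same output. Hence $\mathcal N_c(\chi)\le|A_\chi|$.*

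## 4 Geometric Complexity of ReLU MPNNs

### 4.1 The upper bound

Put
$$r_t=|V|\min\{d_0,\dots,d_{t-1}\},\qquad 
K_t=\begin{cases}1&\text{if }\square^{(t)}\text{ is the sum},\\[2pt] \prod_{v:\,\deg v>0}(\deg v)^{\tilde d_t}&\text{if }\square^{(t)}\text{ is max or min}.\end{cases}$$

**Theorem 1.** *[Upper bound for all weights and widths] Every ReLU MPNN $\chi$ satisfies*
$$\mathcal N_c(\chi)\le|A_\chi|\le\prod_{t=1}^T\left[\Bigg(\prod_{l=1}^{L_1^{(t)}-1}B\big(|V|n_1^{t,l},r_t\big)\Bigg)\Bigg(\prod_{l=1}^{L_2^{(t)}-1}B\big(Dn_2^{t,l},r_t\big)\Bigg)B\big(|V|d_t,r_t\big)\,K_t\right].\tag{1}$$

The idea is to play the game with target $A_\chi$. At a ReLU gate, Alice decides the letter if $c_g=1$, and Bob decides it if $c_g=2$. When play reaches a block of round $t$, all earlier letters are known, so the inputs to the block are known affine functions of $r_t$ variables. If Bob decides more than $r_t$ gates of the block, Lemma 2 lets him spell an impossible pattern. The right side of (1) bounds the number of sequences $c$ that deny him this chance.

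**Remark 1.** The order of play matters. Even with a one-dimensional input, a deep block can show every sign pattern on many gates, because the earlier gates change state as the input moves. The ordinary Sauer–Shelah lemma applied to $A_\chi$ therefore does not give (1). The game settles the earlier letters before Bob has to choose.

### 4.2 Aggregation and the bound of Pham and Garg

As in [1], regard $\square^{(t)}$ as a map $\mathbb R^{D\tilde d_t}\to\mathbb R^{|V|\tilde d_t}$ from all messages to all aggregates.

**Proposition 2.** *[The aggregation factor] We have $\mathcal N_c(\square^{(t)})=K_t$. For max or min aggregation, $K_t\le\frac12(8S)^{D\tilde d_t}$.*

**Corollary 1** ([1, Theorem 4]). *The linear degree of $\chi$ is at most*
$$\prod_{t=1}^T\Bigg(\prod_{l=1}^{L_1^{(t)}-1}\sum_{i=0}^{|V|d_{t-1}}\binom{|V|n_1^{t,l}}{i}\Bigg)\Bigg(\prod_{l=1}^{L_2^{(t)}-1}\sum_{i=0}^{|V|d_{t-1}}\binom{Dn_2^{t,l}}{i}\Bigg)\Bigg(\sum_{i=0}^{|V|(\tilde d_t+d_{t-1})}\binom{|V|d_t}{i}\Bigg)\mathcal N_c(\square^{(t)}).$$
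*Here $\mathcal N_c(\square^{(t)})$ equals $1$ for the sum, and is at most $\frac12(8S)^{D\tilde d_t}$ for max or min.*

The statement in [1] also assumes integer weights and the width conditions
$$n_2^{t,l}\ge\tfrac{D}{|V|}d_{t-1},\qquad n_1^{t,l}\ge d_{t-1},\qquad n_1^{t,L_1^{(t)}}+d_{t-1}\le d_t.$$
We need none of these assumptions.

**Remark 2.** The products in [1] stop at $L_i^{(t)}-1$. This presupposes affine output layers, as does the result [3, Theorem 6.3] applied there, and the convention cannot be dropped.

To see this, take one vertex with a loop, sum aggregation, $T=L_1^{(1)}=L_2^{(1)}=d_0=1$ and $d_1=2$. Let $\phi_2^{(1)}$ have the activated outputs $\max\{0,x-j\}$ for $j\in[n]$. Let $\phi_1^{(1)}$ add them, and let the update return two copies of the sum. The width conditions hold and there are $n+1$ regions, while the displayed expression equals $4$.

Our results cover an activated output layer once an identity layer is appended to it. The activated layer then receives its own factor.

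### 4.3 A refinement for feedforward networks

Because one game covers the whole network, Bob can use his moves in an early block to prepare a win in a later one. This gives a bound that is derived in [6] from the arrangement theorem, three lemmas and a recurrence.

**Corollary 2** ([6, Theorem 1]). *An FNN with $n_0$ inputs and ReLU layers of widths $n_1,\dots,n_L$ has at most $\sum_j\prod_{l=1}^L\binom{n_l}{j_l}$ patterns. The sum runs over the integer vectors $j$ with*
$$0\le j_l\le\min\{n_0,\ n_1-j_1,\ \dots,\ n_{l-1}-j_{l-1},\ n_l\}\quad\text{for all }l.$$

## Conclusion and Limitations

The upper bound of [1] follows from one counting identity and one linear dependence. The proof also explains the formula: each binomial coefficient counts the sets of ReLUs in a block that may be handed to Bob.

We do not claim that (1) is tight. The argument ignores weight sharing and makes no use of Bob's choices at aggregation gates, where [8, 9] give smaller factors in low dimension. The lower bound, the new architectures and the decision boundary results of [1] are separate statements, which we have not treated.

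## Technical Appendix

### Word games and sign patterns

*Proof of Lemma 1.* We use induction on $N$. For $N=0$ we have $W(A)=A$. For $N\ge1$, let $A_j=\{w:(j,w)\in A\}$. Alice wins the game $(i,c')$ exactly when she can offer $i$ first letters $j$ that each satisfy $c'\in W(A_j)$. For fixed $c'$, the number of winning values of $i$ is therefore the number of such letters. Hence
$$|W(A)|=\sum_{c'}\#\{j:c'\in W(A_j)\}=\sum_j|W(A_j)|=\sum_j|A_j|=|A|.\qquad\blacksquare$$

*Proof of Lemma 2.* The linear parts of the $f_i$ are dependent, so $\sum_i\lambda_if_i$ is a constant $\kappa$ for some $\lambda\ne0$. After replacing $\lambda$ by $-\lambda$ if necessary, either $\kappa<0$, or $\kappa=0$ and some $\lambda_i$ is positive. Take $P=\{i:\lambda_i>0\}$. If $\{i:f_i(y)>0\}=P$, then every term $\lambda_if_i(y)$ is nonnegative, and the terms with $i\in P$ are positive. This contradicts both cases. ∎

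### Bounds on geometric complexity

*Proof of Proposition 1.* Run $\chi$ and the network frozen at $a$ side by side on an input $x$. As long as they agree, the next gate receives the same arguments in both. So $a(x)=a$ holds exactly when, at every gate $g$ of the frozen network, argument $a_g$ is the first extremal one, and in that case the two runs agree throughout.

All values in the frozen network are affine in $x$. The condition is thus a system of strict and weak affine inequalities, which defines a convex set on which $\chi$ is affine. These sets partition the input space. ∎

*Proof of Theorem 1.* By Proposition 1 and Lemma 1,
$$\mathcal N_c(\chi)\le|A_\chi|=|W(A_\chi)|.$$
Let $c\in W(A_\chi)$, and call a ReLU gate $g$ *open* if $c_g=2$. We claim that each block of round $t$ has at most $r_t$ open gates.

Suppose that some block of round $t$ has more. Choose $s<t$ with $|V|d_s=r_t$. Bob plays arbitrarily until this block begins. Everything after round $s$ is computed from $H^{(s)}$. So, with the earlier gates frozen at the letters already played, the differences $z-\tau$ at the gates of this block are fixed affine functions of $H^{(s)}\in\mathbb R^{r_t}$.

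By Lemma 2, some on/off assignment to the open gates arises from no value of $H^{(s)}$. Bob is offered both letters at every open gate, so he can play this assignment. By Proposition 1, the finished word is then the pattern of no input, whatever Alice does. This contradicts $c\in W(A_\chi)$ and proves the claim.

A sequence $c$ is determined by its open gates and its entries at the aggregation gates. By the claim, a block of at most $n$ gates in round $t$ allows at most $B(n,r_t)$ sets of open gates. The aggregation gates of round $t$ allow $K_t$ choices of entries. Multiplying these numbers gives (1). ∎

### Consequences of Theorem 1 and its proof

*Proof of Proposition 2.* The sum is linear, so consider max or min. Selecting the first extremal argument at each gate partitions the domain into $K_t$ convex sets, and $\square^{(t)}$ is linear on each. The gates have disjoint sets of arguments, so each of these sets has nonempty interior and the $K_t$ linear maps are distinct.

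Every finite partition into affine pieces must use all these maps, since finitely many proper affine subspaces cannot cover a nonempty open set. Thus $\mathcal N_c(\square^{(t)})=K_t$. At most $D$ vertices have positive degree and $D\tilde d_t\ge1$, so $K_t\le S^{D\tilde d_t}\le\frac12(8S)^{D\tilde d_t}$. ∎

*Proof of Corollary 1.* The number $B(n,r)$ is nondecreasing in $r$, and $r_t\le|V|d_{t-1}\le|V|(\tilde d_t+d_{t-1})$. Apply (1) and Proposition 2. ∎

*Proof of Corollary 2.* Play the same game, with the layers as blocks, and let a winning sequence have $j_l$ open gates in layer $l$. Clearly $j_l\le n_l$, and the claim in the proof of Theorem 1 gives $j_l\le n_0$.

For $i<l$, Bob can switch off all $j_i$ open gates of layer $i$. When play reaches layer $l$, its frozen inputs are affine functions of the other $n_i-j_i$ outputs of layer $i$. By Lemma 2, he then wins unless $j_l\le n_i-j_i$. There are $\prod_l\binom{n_l}{j_l}$ sequences with a given vector $j$, so Lemma 1 gives the bound. ∎
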